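\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\newcommand{\T}{{\mathrm T}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Minimax Rates for the Causal Effect in a Gaussian Linear Model with a
Confounder Subject to Semiparametric Logistic Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect can be identified and still be very hard to estimate when a
confounder is missing not at random. Under treatment-independent missingness,
Sun and Fu identified the effect from a Gaussian outcome model and a missing
probability model with logit $M_c(\bm c)+\alpha y$, where $\alpha\neq0$ has
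known sign. Their estimators require a parametric $M_c$. We determine how far
this requirement can be removed. Suppose that the outcome regression is linear
with a constant effect, the parameters are bounded, the design is
nondegenerate, and $M_c$ is any measurable function with values in a given
bounded interval. The minimax risk for the effect is then
$\exp\{-(1+o(1))\sqrt{2g\log n}\}$, where $g$ is an explicit function of the
interval. A correct logistic propensity score model multiplies the exponent by
exactly $\sqrt2$. Under the restriction $|\alpha|\ge a_n$, a polynomial rate
is attainable if and only if $\liminf a_n\sqrt{\log n}>0$. A single minimum
distance estimator attains all the upper bounds.
\end{abstract}

\section{Introduction}

Causal conclusions from an observational study rest on adjustment for
confounders, and some confounders are incompletely recorded. For a sensitive
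item such as income, the chance of a missing value may depend on the value
itself, so that the confounder is missing not at random (MNAR). The causal
effect is then identified only under restrictions on the missing data
mechanism. Identification, however, does not say how many subjects are needed
to recover the effect.

Several such restrictions have been studied. \citet{DG} treated randomised
experiments with a nonignorably missing covariate, and \citet{MT} used a shadow
variable. \citet{YWD} identified the average effect when missingness is
conditionally independent of the outcome, and \citet{ZY} identified conditional
effects in prospective studies in which the treatment and the outcome may also
be missing. \citet{SF} allowed the outcome $Y$ to affect the missingness of a
confounder and excluded the binary treatment instead. With $R_C$ the indicator
that the confounders $\bm C$ are complete, their Theorem 1(b) identifies the
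full data distribution from a Gaussian outcome model and
\begin{equation}\label{model}
\logit\pr(R_C=1\mid\bm c,y)=M_c(\bm c)+\alpha y,\qquad\alpha\neq0,
\end{equation}
when the sign of $\alpha$ is known. Any parametric form is allowed for $M_c$.
\citet{MDG} gave related results for missing outcomes.

This paper is motivated by the role of $M_c$ in that work. All three estimators
of \citet{SF}, including the doubly robust one, need its form to be correct.
Since identification holds for every form, one may hope to do without one. The
hope is reinforced by the case $\alpha=0$, in which complete-case regression is
valid whatever $M_c$ is. Model \eqref{model} with an unspecified $M_c$ is also
familiar from the literature on missing outcomes \citep{KY,SW}, where the
unknown function is handled by smoothing.

Existing theory on rates does not settle the matter. For parametric selection
models, singular information can produce slow polynomial rates \citep{RCBR}.
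For mechanisms of arbitrary shape with response probability bounded below,
\citet{Ma} and \citet{Ver} obtained logarithmic rates in Gaussian models; for
regression coefficients the latter rate is $(\log n)^{-1/2}$ up to a
$\log\log n$ factor. Those mechanisms need not be logistic in the outcome.
\citet{Bu} studied weak shadow variables under a parametric response model. To
our knowledge, no minimax rate was known for the model of \citet{SF}.

We consider their Gaussian linear outcome model, with bounded parameters,
$\alpha>0$ and a nondegenerate design. Of $M_c$ we assume only that
$\expit M_c(\bm c)$ lies in a given interval $[q_-,q_+]\subset(0,1)$; no
smoothness is imposed. We prove that the minimax mean absolute error for the
causal effect is
\begin{equation}\label{gdef}
\exp\{-(1+o(1))\sqrt{2g\log n}\},\qquad
g=\operatorname{arccosh}\frac{1+|q_++q_--1|}{q_+-q_-}.
\end{equation}
This is faster than every power of $1/\log n$ and slower than every power of
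$1/n$, however short the interval. If the treatment propensity score follows a
linear logistic model, $2g$ becomes $4g$. In both cases the condition
$\alpha\ne0$ must be strengthened to $\alpha\gtrsim(\log n)^{-1/2}$ to obtain a
polynomial rate, and this strengthening suffices.

Several ideas in the proofs come from elsewhere. Randomising a nuisance
function over small cells follows \citet{RR}. The duality between moment
matching and polynomial approximation is used by \citet{LNS} and, with
Chebyshev polynomials, by \citet{WY}. The reduction of a logistic mixture to a
moment problem appears in work on fixed effects logit models \citep{DDL,DGK}.
The new step is to show that a change in the Gaussian parameters acts on such a
mixture through two logarithmic branch points, whose position determines $g$.
The lower bound must also preserve the fully observed distribution of treatment
and outcome, and the upper bound must allow for an unknown $\alpha$.

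Section 2 sets out the model and proves the lower bound. Section 3 constructs
the estimator and gives the minimax rates. Section 4 discusses their scope, and
the Appendix proves the inequality behind the upper bounds.

\section{Lower Bounds}

\subsection{Notation and Assumptions}

Let $A\in\{0,1\}$ be the treatment and $\bm C=(C_1,\ldots,C_m)^\T$ the
confounders, of which $C_1$ is seen only when $R_C=1$. The data are $n$
independent copies of $(A,Y,R_C,R_CC_1,C_2,\ldots,C_m)$. We assume causal
consistency, unconfoundedness given $\bm C$, and treatment-independent
missingness,
\begin{equation}\label{tim}
R_C\perp\!\!\!\perp A\mid(\bm C,Y).
\end{equation}
Fix an interval $I=[q_-,q_+]$ with $0<q_-<q_+<1$ and a constant $B\ge50m^2$.
With $\bm\beta=(\beta_0,\tau,\bm\beta_c^\T)^\T$, the outcome model is
\begin{equation}\label{out}
Y\mid a,\bm c\sim N(\beta_0+\tau a+\bm\beta_c^\T\bm c,\phi),\qquad
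\|\bm\beta\|\le B,\quad B^{-1}\le\phi\le B,
\end{equation}
so that $\tau$ is the average causal effect. The missing probability model is
\eqref{model} with
\begin{equation}\label{mis}
0<\alpha\le B,\qquad q(\bm c):=\expit M_c(\bm c)\in I,
\end{equation}
where $M_c$ is measurable. A known negative sign is handled by replacing $Y$
with $-Y$. The design satisfies
\begin{equation}\label{des}
\begin{gathered}
E\|\bm C\|^4\le B,\qquad
\lambda_{\min}\{\operatorname{cov}(\bm C)\}\ge B^{-1},\\
|\logit\pr(A=1\mid\bm c)|\le B(1+\|\bm c\|).
\end{gathered}
\end{equation}
We also let $\bm C$ have a density with respect to $\lambda^{\otimes m}$, where
$\lambda$ is Lebesgue measure plus counting measure on the integers. This
admits continuous and categorical confounders, and serves only to make the
model separable in total variation.

Let $\cP_1$ be the class of these distributions. Let $\cP_2$ be the subclass in
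which $\logit\pr(A=1\mid\bm c)=(1,\bm c^\T)\bm\gamma$ for some
$\|\bm\gamma\|\le B$. For $d\in\{1,2\}$, we write $\cP_d(\alpha=\alpha_n)$ and
$\cP_d(\alpha\ge a_n)$ for the subclasses with the indicated restriction. The
minimax risk over a class $\cP$ is
\[
\cR_n(\cP)=\inf_{\hat\tau}\sup_{P\in\cP}E_P|\hat\tau-\tau|.
\]
The letter $K$ denotes a positive constant that may change between occurrences.
It may depend on $(m,I,B)$ and on other quantities held fixed in an argument,
but never on $n$ or on a polynomial degree.

Since $(A,Y)$ is always observed, a lower bound must change $\tau$ without
revealing the change through these two variables. The next two examples do
this. Each is a family of densities $p_\delta(a,c,y)$ for $(A,C_1,Y)$, indexed
by small $\delta\ge0$. Any further confounders are standard normal and
independent of everything else.

\medskip
\textbf{Example 1.} Under $p_0$, let $A\sim\operatorname{Ber}(1/2)$ and
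$C_1\sim N(0,1)$ be independent, and let $Y\mid a,c\sim N(c,1)$. Put
$p_\delta(a,c,y)=p_0(a,c+a\delta,y)$. Then $Y\mid a,c\sim N(\delta a+c,1)$, so
the effect is $\tau_\delta=\delta$. Moreover,
$\log(p_0/p_\delta)=a\delta(2c-y+\delta)$.

\medskip
\textbf{Example 2.} Let $A\sim\operatorname{Ber}(1/2)$, $Y\mid a\sim N(a,1)$
and $C_1\mid a,y\sim N(y,v)$, with $v=1+\delta$. Then
\[
\logit\pr(A=1\mid c)=\frac{c-1/2}{1+v},\qquad
Y\mid a,c\sim N\Big(\frac{va+c}{1+v},\frac{v}{1+v}\Big),
\]
so $\tau_\delta-\tau_0=\delta/(4+2\delta)$. Here
$\log(p_0/p_\delta)=\frac12\log v-\delta(c-y)^2/(2v)$ does not involve $a$.

\medskip
In Example $d$, for $d=1,2$, the distribution of $(A,Y)$ is free of $\delta$,
the pair $(C_1,Y)$ is sub-Gaussian under $p_0$, and
\begin{equation}\label{fam}
\log\frac{p_0}{p_\delta}=\sum_{i=0}^dQ_i(a,c)y^i,\qquad
|Q_i(a,c)|\le K\delta(1+|c|)^{d-i}.
\end{equation}

\subsection{A General Lower Bound Strategy}

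It remains to hide the likelihood ratio \eqref{fam} from the complete cases. If
$q(\bm c)$ oscillates quickly, the data reveal only a mixture of logistic
curves, and we absorb the ratio into the mixing distribution. For a finite
signed measure $\nu$ on $I$, define
\[
s(q,x)=\expit(\logit q+x),\qquad\psi_\nu(x)=\int_Is(q,x)\,d\nu(q).
\]
We write $\psi_u$ if $\nu$ has density $u$, and $\psi_0$ for the uniform
density $u_0=1/(q_+-q_-)$. Note that $|s(q,x)|\le1$ when
$|\operatorname{Im}x|\le\pi/2$.

The map $x(z)=\log(1-1/z)$ sends the complement of $[0,1]$ in the Riemann
sphere conformally onto the strip $|\operatorname{Im}x|<\pi$, with
$x(\infty)=0$. In this coordinate,
\begin{equation}\label{cauchy}
s\{q,x(z)\}=\frac{q(z-1)}{z-q}.
\end{equation}
A mixture $\psi_\nu$ is therefore analytic off $I$, whereas $x(z)$ itself has
branch points at $0$ and $1$. Put
\[
\zeta(z)=\frac{2z-q_+-q_-}{q_+-q_-},\qquad
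G(z)=\log\big|\zeta(z)+\sqrt{\zeta(z)^2-1}\big|,
\]
with the root chosen so that $G\ge0$. This is the Green function of the
complement of $I$. Its level curves are ellipses, and the constant in
\eqref{gdef} is $g=\max\{G(0),G(1)\}$.

We use two classical facts \citep{DL}. Bernstein's inequality states that a
polynomial of degree at most $N$ that is bounded by $1$ on a compact interval
is bounded by $e^{NG(z)}$ at every complex $z$, with $G$ formed from that
interval. The Chebyshev polynomial $T_N$ is bounded by $1$ on $[-1,1]$ and
satisfies $|T_N\{\zeta(z)\}|\ge e^{NG(z)}/2$ for real $z\notin I$.

\medskip
\textbf{Proposition 1.} Fix $\xi>0$. Let $N\ge1$, and let $Q$ be a real
polynomial of degree at most two whose coefficients are bounded in absolute
value by $\sigma\le e^{-(g+\xi)N}$. There is a real polynomial $u$, depending
continuously on $Q$, such that
\begin{gather*}
\int_Iu=0,\qquad\sup_I|u|\le K\sigma e^{(g+\xi)N},\\
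|\psi_0(x)+\psi_u(x)-\psi_0(x)e^{Q(x)}|\le K|x|^N\qquad(|x|\le1).
\end{gather*}

\textbf{Proof.} Put $f=\psi_0(e^Q-1)$ and $S(z)=f\{x(z)\}/\{z(z-1)\}$. The
function $S$ is analytic off $[0,1]$ and is $O(z^{-2})$ at infinity. The
ellipse $G=g+\xi/2$ encloses $[0,1]$, and $|S|\le K\sigma$ on it. Let $e_j$ be
the orthonormal Legendre polynomials on $I$, so that
$\sup_I|e_j|\le K\sqrt{j+1}$. Integrating over this ellipse, set
\[
u(q)=\sum_{j=0}^Ne_j(q)\,\frac1{2\pi i}\oint e_j(z)S(z)\,dz.
\]
This polynomial is real because $S(\bar z)=\overline{S(z)}$. Bernstein's
inequality gives
$\sup_I|u|\le K\sigma N^2e^{(g+\xi/2)N}\le K\sigma e^{(g+\xi)N}$.

By construction, $\int_Iq^ju(q)\,dq=(2\pi i)^{-1}\oint z^jS(z)\,dz$ for
$0\le j\le N$. The case $j=0$ gives $\int_Iu=0$, and a comparison of Laurent
coefficients gives
\[
S(z)-\int_I\frac{u(q)}{z-q}\,dq=O(z^{-N-2}).
\]
By \eqref{cauchy} and $\int_Iu=0$, the integral here equals
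$\psi_u\{x(z)\}/\{z(z-1)\}$. Thus $f-\psi_u$ has a zero of order at least $N$
at $x=0$. It is analytic and bounded by $K$ on $|x|\le1$, so the Schwarz lemma
gives the last claim. \done

\subsection{Lower Bounds with and without a Propensity Score Model}

\begin{theorem}\label{lower}
Let $d\in\{1,2\}$ and $\xi>0$. There are constants $K_0$ and $K$ such that, if
$\alpha_n>0$ and integers $N_n\ge1$ satisfy
$n(K_0\alpha_n\sqrt{\log n})^{2N_n}\to0$, then for all large $n$,
\[
\cR_n\{\cP_d(\alpha=\alpha_n)\}\ge K^{-1}\alpha_n^d\,e^{-(g+\xi)N_n}.
\]
\end{theorem}

\textbf{Proof.} We use Example $d$ and drop the subscript $n$. Choose $K_0\ge1$
so that, with $t_n=K_0\sqrt{\log n}$, the event $\max(|C_1|,|Y|)>t_n$ has
probability at most $n^{-4}$ under $p_0$ for large $n$. The hypothesis implies
that $\alpha t_n\le1$ eventually.

\emph{Step 1: two auxiliary distributions.} Put
$\delta=\alpha^de^{-(g+\xi)N}/K_1$, which tends to zero. Write \eqref{fam} as a
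polynomial $Q_{a,c}(x)$ in $x=\alpha y$. For $|c|\le t_n$ we have
$1+|c|\le2/\alpha$, so its coefficients are at most $K\delta\alpha^{-d}$ in
absolute value. If the constant $K_1$ is large, Proposition 1 supplies
functions $u_{a,c}$ with $|u_{a,c}|\le u_0/2$ on $I$. Set $u_{a,c}=0$ for
$|c|>t_n$.

Introduce an unobserved variable $U\in I$. Under $P_0^*$, draw $(A,C_1,Y)$ from
$p_0$ and then $U$ from $u_0$. Under $P_1^*$, draw $(A,C_1,Y)$ from $p_\delta$
and then $U$ from $u_0+u_{A,C_1}$. In both cases let $R_C=1$ with probability
$s(U,\alpha Y)$.

\emph{Step 2: the observed distributions are close.} Define
\[
\Delta(a,c,y)=e^{-Q_{a,c}(x)}\{\psi_0(x)+\psi_{u_{a,c}}(x)\}-\psi_0(x),
\qquad x=\alpha y.
\]
The complete cases have densities $p_0\psi_0$ and $p_0(\psi_0+\Delta)$ under
$P_0^*$ and $P_1^*$. Because the distributions of $(A,Y)$ agree, the incomplete
cases have densities $p_0(a,y)(1-\psi_0)$ and
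$p_0(a,y)\{1-\psi_0-E_0(\Delta\mid a,y)\}$. By Jensen's inequality, the
$\chi^2$ divergence of the second observed distribution from the first is at
most
\[
E_0\Big\{\frac{\Delta^2}{\psi_0(1-\psi_0)}\Big\}
\le KE_0(\Delta^2e^{\alpha|Y|}).
\]
If $\max(|c|,|y|)\le t_n$, Proposition 1 gives $|\Delta|\le K(\alpha t_n)^N$.
Everywhere, $|\Delta|\le1+p_\delta/p_0$. By \eqref{fam} and sub-Gaussianity,
$E_0\{(1+p_\delta/p_0)^4e^{2|Y|}\}\le K$ for small $\delta$. The
Cauchy--Schwarz inequality now yields
\[
\chi^2\le K(\alpha t_n)^{2N}+Kn^{-2}=o(1/n).
\]
Hence the total variation distance between the two observed samples of size $n$
tends to zero.

\emph{Step 3: removal of $U$.} Fix $n$, $j\in\{0,1\}$ and $h>0$. Let $V_i$,
$i\in\mathbb Z$, be independent uniform variables on $(0,1)$, and let $q(c)$ be
the $V_{\lfloor c/h\rfloor}$-quantile of $U$ given $C_1=c$ under $P_j^*$. For
each realisation of the $V_i$, define a distribution as follows. The
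confounders and the outcome model are those of $P_j^*$, the propensity score is
$P_j^*\{A=1\mid C_1=c,U=q(c)\}$, and $R_C=1$ with probability
$s\{q(c),\alpha y\}$.

This distribution satisfies \eqref{tim}--\eqref{mis}. Conditioning on $U$
leaves the propensity score unchanged if $j=0$. If $j=1$, it adds
$\log\{(u_0+u_{1,c})/(u_0+u_{0,c})\}$ to the logit. This term is at most
$\log3$ in absolute value, and it vanishes in Example 2, where $Q_{a,c}$ is
free of $a$. Thus \eqref{des} holds, and every realisation belongs to
$\cP_d(\alpha=\alpha_n)$. Its effect is $\tau_0$ if $j=0$ and $\tau_\delta$ if
$j=1$.

Under $P_j^*$, the variables $Y$ and $U$ are independent given $(A,C_1)$. A
sample from the random distribution can therefore be coupled to coincide with a
sample from $P_j^*$ whenever the $n$ values of $\lfloor C_1/h\rfloor$ are
distinct. This event has probability tending to one as $h\to0$. For small
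enough $h=h_n$ we obtain two priors on the class, with effects $\tau_0$ and
$\tau_\delta$, whose sample distributions have total variation distance $o(1)$.
The two Bayes risks of any estimator sum to at least
$|\tau_\delta-\tau_0|\{1-o(1)\}\ge\delta/K$. \done

\emph{Remark 1.} For $d=1$ the design need not be special. Let $m=1$, and let
$p_0$ satisfy \eqref{out} with $\beta_c\ne0$ and a continuous sub-Gaussian
confounder. Suppose that its density $f_1$ among the treated is positive, with
$|(\log f_1)'(c)|\le K(1+|c|)$. Then
$p_\delta(a,c,y)=p_0(a,c+a\delta/\beta_c,y)$ raises the effect by $\delta$,
preserves the distribution of $(A,Y)$ and satisfies \eqref{fam}. The proof
applies unchanged when $B$ is large enough. This covers the distribution of
$(A,C_1,Y)$ in the continuous-outcome simulation of \citet[Section 4.1]{SF}.

\emph{Remark 2.} If $\alpha_n=n^{-b}$ with $b>0$, a fixed $N>1/(2b)$ is
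admissible, and the risk in $\cP_1$ is at least $\alpha_n/K$. Integration by
parts gives
$0<E(Y\mid a,\bm c,R_C=1)-E(Y\mid a,\bm c)<\alpha\phi$. In this range, no
correction improves on the order of the bias of complete-case analysis.

\section{Estimation}

\subsection{A Minimum Distance Estimator}

For a distribution $P$, let $\mu_a(S)=P\{A=a,R_C=1,(\bm C,Y)\in S\}$, and put
\[
\rho(P,\tilde P)=\max_{a\in\{0,1\}}\sup_S|\mu_a(S)-\tilde\mu_a(S)|,
\]
where $S$ ranges over products of intervals in $\mathbb R^{m+1}$. Let
$\mathbb P_n$ be the empirical distribution and
$\varepsilon_n=n^{-1/2}\log n$. Fix countable lists that are dense in $\cP_2$
and in $\cP_1$ in total variation. Let $\hat P$ be the first member of the
$\cP_2$ list with $\rho(\hat P,\mathbb P_n)\le\varepsilon_n/2$. If there is
none, take the first such member of the $\cP_1$ list. The estimator
$\hat\tau_{MD}$ is the effect under $\hat P$, or zero if neither list has such
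a member. It uses $I$ and $B$, but it requires no knowledge of $\alpha$ or of
whether the logistic propensity score model is correct.

The inequality of \citet{VC}, applied to rectangles, gives
$P\{\rho(P,\mathbb P_n)>t\}\le Kn^Ke^{-nt^2/32}$. Taking $t=\varepsilon_n/4$
shows that, for large $n$ and every $P\in\cP_d$,
\begin{equation}\label{good}
P\{\hat P\in\cP_d,\ \rho(P,\hat P)\le\varepsilon_n\}\ge1-1/n.
\end{equation}
The risk is therefore governed by the following deterministic inequality.

\medskip
\textbf{Proposition 2.} For each $\xi\in(0,1)$ there is a constant
$L_0=L_0(m,I,B,\xi)\ge1$ with the following property. Take any sequence of
pairs $P,\tilde P\in\cP_1$, labelled so that $\tilde\alpha\le\alpha$, and
positive numbers $\varepsilon\to0$ with $\rho(P,\tilde P)\le\varepsilon$. Put
$\ell=\log(1/\varepsilon)$ and $L=\max\{0,-\log(\alpha\sqrt\ell)\}$. Then
eventually
\begin{enumerate}
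\item[(a)] $|\tau-\tilde\tau|\le K(\alpha+\varepsilon^{1/5})$;
\item[(b)] if $\log(1/\alpha)=o(\ell)$, then
\[
\frac{|\tau-\tilde\tau|}{\alpha}+\frac{|\phi-\tilde\phi|}{\alpha^2}
+\Big|1-\frac{\tilde\alpha}{\alpha}\Big|
\le\exp\Big\{-\frac{(1-\xi)g\ell}{L+L_0}\Big\};
\]
\item[(c)] if $P,\tilde P\in\cP_2$, then
$|\tau-\tilde\tau|\le K(|\phi-\tilde\phi|+\varepsilon)$.
\end{enumerate}
The Appendix contains the proof. Applied to a fixed pair with
$\rho(P,\tilde P)=0$, part (b) shows that $\tau$ is identified in $\cP_1$.

\subsection{Minimax Rates}

\begin{theorem}\label{main}
For $d\in\{1,2\}$ and $g$ as in \eqref{gdef},
\[
\cR_n(\cP_d)=\exp\{-(1+o(1))\sqrt{2dg\log n}\}.
\]
The maximum risk of $\hat\tau_{MD}$ over $\cP_d$ has the same form.
\end{theorem}

The worst case arises when the outcome has a weak influence on missingness. The
next theorem shows how the risk depends on this influence.

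\begin{theorem}\label{profile}
Let $d\in\{1,2\}$.
\begin{enumerate}
\item[(a)] If $\alpha_n=e^{-L_n}(\log n)^{-1/2}$, where $L_n\to\infty$ and
$L_n=o(\log n)$, then
\[
\cR_n\{\cP_d(\alpha=\alpha_n)\}
=\alpha_n^d\exp\Big\{-(g+o(1))\frac{\log n}{2L_n}\Big\}.
\]
\item[(b)] Let $0<a_n\le B$. Then $\cR_n\{\cP_d(\alpha\ge a_n)\}=O(n^{-b})$ for
some $b>0$ if and only if $\liminf a_n\sqrt{\log n}>0$.
\end{enumerate}
In both parts the upper bound is attained by $\hat\tau_{MD}$.
\end{theorem}

\textbf{Proof of Theorems 2 and 3.} We begin with the lower bounds. In Theorem
3(a), the choice $N_n=\lceil(1+\xi)\log n/(2L_n)\rceil$ tends to infinity and
satisfies the hypothesis of Theorem \ref{lower}. Letting $\xi\downarrow0$ gives
the stated lower bound. The choice $L_n=\{g\log n/(2d)\}^{1/2}$ then gives that
of Theorem 2. If $a_n\sqrt{\log n}\to0$ along a subsequence, take
$\alpha_n=\max(a_n,1/\log n)$ on it. The lower bound in Theorem 3(a) is then
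$n^{-o(1)}$, which proves necessity in Theorem 3(b).

For the upper bounds, \eqref{good} shows that the maximum risk is at most
$2B/n$ plus the supremum of $|\tau(P)-\tau(P')|$ over $P$ in the class
concerned and $P'\in\cP_d$ with $\rho(P,P')\le\varepsilon_n$. Take pairs that
attain half of this supremum, label them as in Proposition 2, and note that
$\ell=(1/2+o(1))\log n$. Along any subsequence with $\log(1/\alpha)=o(\ell)$,
parts (b) and (c) give
\begin{equation}\label{up}
|\tau-\tilde\tau|\le
K\alpha^d\exp\Big\{-\frac{(1-\xi)g\ell}{L+L_0}\Big\}+K\varepsilon_n,
\qquad\tilde\alpha/\alpha\to1.
\end{equation}

In Theorem 3(a) we have $\alpha\ge\alpha_n$, so \eqref{up} applies. One of
$\alpha$ and $\tilde\alpha$ equals $\alpha_n$. Hence $\alpha/\alpha_n\to1$ and
$L=L_n+O(1)$, which gives the upper bound. Under the condition in Theorem 3(b),
$L$ is bounded and \eqref{up} is a polynomial rate.

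In Theorem 2, pairs with $\alpha\le e^{-3\sqrt{g\ell}}$ are covered by
Proposition 2(a), since $3>2\sqrt d$. For the other pairs, use \eqref{up},
$\alpha\le Be^{-L}$ and
\[
dL+\frac{(1-\xi)g\ell}{L+L_0}\ge2\sqrt{(1-\xi)dg\ell}-dL_0.
\]
Letting $\xi\downarrow0$ completes the proof. \done

\emph{Remark 3.} The factor $\sqrt2$ between the two exponents has a simple
source. Missingness distorts the outcome mean at order $\alpha$ and the outcome
variance at order $\alpha^2$. With a logistic propensity score, assumption
\eqref{tim} determines $\tau/\phi$ to within $K\varepsilon_n$, so only the
second distortion affects $\tau$.

\emph{Remark 4.} If $|M_c|\le\log\Gamma$, then
$g=\log\{(\sqrt\Gamma+1)/(\sqrt\Gamma-1)\}$. For example, $I=[0.1,0.9]$ gives
$g=\log2$. The leading term in Theorem 2 exceeds $n^{-1/2}$ only when
$\log n>8dg$, so for a short interval the result concerns very large samples.
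In the other direction, $g\to0$ as $\Gamma\to\infty$. With no bound on $M_c$,
therefore, no rate $\exp(-b\sqrt{\log n})$ with $b>0$ is attainable.

\section{Conclusions}

In the Gaussian linear model with treatment-independent logistic missingness,
the causal effect remains identified when $M_c$ is an arbitrary bounded
function, but it cannot be estimated uniformly at any polynomial rate. We have
found the leading constant in the logarithm of the minimax risk, with and
without a logistic propensity score model, and the order of $\alpha$ at which
polynomial rates return. These results limit every attempt to make the
estimators of \citet{SF} robust to the form of $M_c$. They do not conflict with
the pointwise asymptotic normality stated there for a correct parametric form.

Some questions remain. Our least favourable functions $M_c$ oscillate rapidly,
and the rates under a fixed smoothness bound are not determined here. We have
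not optimised the exponent in Theorem 3(b). The estimator $\hat\tau_{MD}$
establishes what is attainable, and a computationally practical version would
be useful.

\appendix
\section{Proof of Proposition 2}

Repeated integration by parts shows that, for a smooth function $w$ on a
rectangle $S$ with side lengths $l_i$,
\begin{equation}\label{ibp}
\Big|\int_Sw\,d(\mu_a-\tilde\mu_a)\Big|
\le\varepsilon\prod_i(1+l_i)\,\max_\partial\sup_S|\partial w|,
\end{equation}
where $\partial$ ranges over derivatives of order at most one in each
coordinate. By \eqref{des}, there is a constant $K_2$ such that the cube
$\mathcal C=[-K_2,K_2]^m$ satisfies
\begin{equation}\label{eig}
\lambda_{\min}\big[E\{(1,\bm C^\T)^\T(1,\bm C^\T)\,
1(\bm C\in\mathcal C)\}\big]\ge1/K.
\end{equation}
Indeed, this holds without truncation, and the fourth moment bound controls the
part removed. On $\mathcal C$, both treatments have conditional probability at
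least $1/K$.

\subsection*{Proof of part (c)}

Let $\bm Z=(1,\bm c^\T,y)^\T$. In $\cP_2$, assumption \eqref{tim} gives
$d\mu_1=e^{\bm\omega^\T\bm Z}d\mu_0$, where $\|\bm\omega\|\le K$ and the last
coordinate of $\bm\omega$ is $\tau/\phi$. Put
$w=(\bm\omega-\tilde{\bm\omega})^\T\bm Z$ and $S=\mathcal C\times[-1,1]$. Then
\[
\int_Sw\,(e^{\bm\omega^\T\bm Z}-e^{\tilde{\bm\omega}^\T\bm Z})\,d\mu_0
=\int_Sw\,d(\mu_1-\tilde\mu_1)
+\int_Swe^{\tilde{\bm\omega}^\T\bm Z}\,d(\tilde\mu_0-\mu_0).
\]
The right side is at most $K\varepsilon\|\bm\omega-\tilde{\bm\omega}\|$ by
\eqref{ibp}. On $S$, the measure $\mu_0$ dominates
$K^{-1}P(\bm C\in d\bm c)\,dy$. By the mean value theorem and \eqref{eig}, the
left side is at least $\|\bm\omega-\tilde{\bm\omega}\|^2/K$. Hence
$|\tau/\phi-\tilde\tau/\tilde\phi|\le K\varepsilon$, which proves (c).

\subsection*{Proof of part (a)}

Put $\bm b=\tilde{\bm\beta}/\tilde\phi-\bm\beta/\phi$,
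$b(a,\bm c)=(1,a,\bm c^\T)\bm b$ and $b_2=(1/\phi-1/\tilde\phi)/2$. Then
\begin{equation}\label{par}
|\tau-\tilde\tau|\le K(\|\bm b\|+|b_2|),\qquad|\phi-\tilde\phi|\le K|b_2|,
\end{equation}
and the two outcome densities satisfy
\[
\frac{\tilde p(y\mid a,\bm c)}{p(y\mid a,\bm c)}
=\frac{\tilde p(0\mid a,\bm c)}{p(0\mid a,\bm c)}\,e^{b(a,\bm c)y+b_2y^2}.
\]

We first restrict attention to one treatment and one small cube. By \eqref{eig}
and overlap on $\mathcal C$,
$E\{b(A,\bm C)^21(\bm C\in\mathcal C)\}\ge\|\bm b\|^2/K$. Also
$|b(a,\bm c)|\le K\|\bm b\|$ on $\mathcal C$. Hence the event
$\{\bm C\in\mathcal C,\ |b(A,\bm C)|\ge\|\bm b\|/K\}$ has probability at least
$1/K$ under $P$. Divide $\mathcal C$ into at most $K\ell^m$ cubes of side at
most $1/\ell$. There are a treatment $a$, a cube $J$ and a number $b_1$ such
that
\begin{equation}\label{bin}
\begin{gathered}
p_J:=P(A=a,\bm C\in J)\ge\ell^{-m}/K,\qquad|b_1|\ge\|\bm b\|/K,\\
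b(a,\bm c)=b_1\{1+O(1/\ell)\}\quad\text{uniformly on }J.
\end{gathered}
\end{equation}
Define measures on $J$ by
\[
dF=\frac{P(A=a,\bm C\in d\bm c)}{p_J},\qquad
d\tilde F=\frac{\tilde p(0\mid a,\bm c)}{p(0\mid a,\bm c)}\,
\frac{\tilde P(A=a,\bm C\in d\bm c)}{p_J}.
\]
Thus $F(J)=1$ and $\tilde F(J)\le K\ell^m$. Let
\[
D(y)=\int s\{q(\bm c),\alpha y\}\,dF
-\int e^{b(a,\bm c)y+b_2y^2}s\{\tilde q(\bm c),\tilde\alpha y\}\,d\tilde F .
\]
Applying \eqref{ibp} with $w=1/p(y\mid a,\bm c)$ gives, for every real $y$,
\begin{equation}\label{small}
\Big|\int_0^yD(t)\,dt\Big|\le K\varepsilon\ell^me^{Ky^2},
\end{equation}
where $K$ depends only on $(m,I,B)$.

On $[-1,1]$ we have $|D'''|\le K\ell^m$. The cubic Taylor polynomial of
$\int_0^yD$ is therefore bounded by $K\varepsilon\ell^m$ on
$|y|\le\varepsilon^{1/4}$. Rescaling this interval shows that $|D(0)|$,
$|D'(0)|$ and $|D''(0)|$ are at most
$K\ell^m\varepsilon^{1/4}\le\varepsilon^{1/5}$. The bound on $D(0)$ gives
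$1/K\le\tilde F(J)\le K$. Next,
\begin{align*}
D'(0)&=-\int b(a,\bm c)\tilde q(\bm c)\,d\tilde F+O(\alpha),\\
D''(0)&=-2b_2\int\tilde q(\bm c)\,d\tilde F+O(\alpha^2+b_1^2).
\end{align*}
With \eqref{bin}, these yield
\begin{equation}\label{apriori}
|b_1|\le K(\alpha+\varepsilon^{1/5}),\qquad
|b_2|\le K(\alpha^2+\varepsilon^{1/5}).
\end{equation}
Part (a) follows from \eqref{par}, \eqref{bin} and \eqref{apriori}.

\subsection*{Proof of part (b)}

Put $\theta=\tilde\alpha/\alpha\in(0,1]$ and
\[
\eta=\frac{|b_1|}{\alpha}+\frac{|b_2|}{\alpha^2}+|\theta-1|,\qquad
k=\Big\lfloor\frac{(1-\xi/2)\ell}{L+L_0}\Big\rfloor-1 .
\]
Since $\log(1/\alpha)=o(\ell)$, we have $k\to\infty$, and \eqref{apriori} gives
$\eta\le K$. By \eqref{par} and \eqref{bin}, it suffices to prove that
\begin{equation}\label{goal}
\limsup k^{-1}\log\eta\le-g.
\end{equation}
We may assume that $\eta>0$, restrict to a subsequence that attains the upper
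limit, and pass to further subsequences.

\emph{Step 1: the first $k$ Taylor coefficients are small.} The function
$\mathcal D(x)=D(x/\alpha)$ is analytic in $|\operatorname{Im}x|<\pi$ and
bounded by $K$ on $|x|\le1$. Put $r=e^{-L-L_0}$ and
$N=\lceil\ell/(L+L_0)\rceil$. For $x\in[-r,r]$ we have
$|x/\alpha|\le e^{-L_0}\sqrt\ell$. On this interval, $\int_0^x\mathcal D$
differs from its Taylor polynomial of degree $N$ by at most
$Kr^N\le K\varepsilon$. By \eqref{small}, that polynomial is bounded there by
$K\varepsilon\ell^m\exp(Ke^{-2L_0}\ell)$.

Bernstein's inequality extends this bound to the circle $|x|=r$ at the cost of
a factor $3^N$. By Cauchy's estimate, the coefficients up to degree $k+1$ are
at most
\[
K\varepsilon\ell^m\exp(Ke^{-2L_0}\ell)\,3^Nr^{-k-1}
\le K\varepsilon^{\xi/2}\ell^m\exp\{(Ke^{-2L_0}+L_0^{-1}\log3)\ell\}.
\]
For large $L_0$, depending only on $(m,I,B,\xi)$, we conclude that eventually
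\begin{equation}\label{coef}
|\mathcal D^{(j)}(0)|/j!\le\varepsilon^{\xi/4}\qquad(0\le j\le k).
\end{equation}

\emph{Step 2: $\eta\to0$.} Let $\nu$ and $\tilde\nu$ be the images of $F$ and
$\tilde F$ under $q$ and $\tilde q$. Along a subsequence they converge weakly
to nonzero positive measures $\nu_\infty$ and $\nu_*$ on $I$, and
$(b_1/\alpha,b_2/\alpha^2,\theta)\to(v_1,v_2,\theta_*)$. Write
$\psi_*=\psi_{\nu_*}$. By \eqref{bin}, $\mathcal D$ converges uniformly on
$|x|\le1$, and by \eqref{coef} all Taylor coefficients of the limit vanish.
Analytic continuation gives
\[
\psi_{\nu_\infty}(x)=e^{v_1x+v_2x^2}\psi_*(\theta_*x)\qquad(x\in\mathbb R).
\]
As $x\to\infty$, both mixtures have finite positive limits, so $v_1=v_2=0$. As
$x\to-\infty$, they are of exact orders $e^x$ and $e^{\theta_*x}$, so
$\theta_*=1$. Hence $\eta\to0$.

\emph{Step 3: the discrepancy has a nonzero jump across $[0,1]$.} Write
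$\mathcal D=\psi_{\nu-\tilde\nu}-\Lambda$, where
\[
\Lambda(x)=\int\Big[e^{b(a,\bm c)x/\alpha+b_2x^2/\alpha^2}
s\{\tilde q(\bm c),\theta x\}-s\{\tilde q(\bm c),x\}\Big]d\tilde F .
\]
Along a further subsequence,
$\eta^{-1}(b_1/\alpha,b_2/\alpha^2,\theta-1)\to(t_1,t_2,t_3)\ne0$. A
first-order expansion, with remainder $O(\eta^2+\eta/\ell)$, gives
\begin{equation}\label{lim}
\Lambda(x)/\eta\to(t_1x+t_2x^2)\psi_*(x)+t_3x\psi_*'(x).
\end{equation}
The convergence is uniform on compact subsets of the closed strip
$|\operatorname{Im}x|\le\pi$ that avoid the segments
$\{-\logit q\pm i\pi:q\in I\}$.

For $z\in(0,1)\setminus I$, the boundary values of $x(z)$ from above and below
are $t\pm i\pi$, where $t=\log\{(1-z)/z\}$. At both points,
$\psi_*=\int s\,d\nu_*$ and $\psi_*'=\int s(1-s)\,d\nu_*$, with the real number
$s=q(z-1)/(z-q)$. The limit in \eqref{lim} therefore jumps by
$2\pi i\,\Omega(z)$, where
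\[
\Omega(z)=(t_1+2t_2t)\psi_*+t_3\psi_*'.
\]

As $z\downarrow0$, we have $t\to\infty$ and $s\downarrow1$ uniformly on $I$. So
$\psi_*$ has a positive limit, while $\psi_*'$ is negative and tends to zero.
Near $0$, the sign of $\Omega$ is thus that of the first nonzero number among
$t_2$, $t_1$ and $-t_3$. As $z\uparrow1$, we have $t\to-\infty$ and
$s\uparrow0$ uniformly on $I$. So $\psi_*<0$, and in
\[
\frac{\Omega}{\psi_*}=2t_2t+(t_1+t_3)
-t_3\frac{\int s^2\,d\nu_*}{\int s\,d\nu_*}
\]
the last ratio is negative and tends to zero. Since $t_2$, $t_1+t_3$ and $t_3$
are not all zero, $\Omega$ also has a constant nonzero sign near $1$. Fix
$z_0>0$ such that $I\subset(z_0,1-z_0)$ and $\Omega$ has no zero in $(0,z_0]$
or in $[1-z_0,1)$.

\emph{Step 4: a test polynomial.} Let $g'=\max\{G(z_0),G(1-z_0)\}$, so that
$G\le g'<g$ on $[z_0,1-z_0]$. For $\kappa>0$, put
\[
\Phi(z)=G(z)+\kappa\log|z(1-z)|,\qquad\Phi^*=\max_{0<z<1}\Phi(z).
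\]
Then $\Phi^*\to g$ as $\kappa\downarrow0$. Fix $\kappa$ so small that
$\Phi^*>\max(g',\kappa)$ and that the ellipse $G=\kappa$ lies in
$\{z:z_0<\operatorname{Re}z<1-z_0,\ |z(1-z)|<1\}$. Then fix $r_0\in(0,z_0)$
such that $\Phi\le0$ on the closed discs of radius $r_0$ about $0$ and $1$. The
maximum $\Phi^*$ is attained in $\Sigma=[r_0,z_0]\cup[1-z_0,1-r_0]$. Define
\[
W(z)=T_j\{\zeta(z)\}\,\{z(1-z)\}^{\lceil\kappa j\rceil}.
\]
This polynomial has sign $(-1)^j$ on the left part of $\Sigma$ and is positive
on the right part. Choose the parity of $j$ so that $W\Omega$ has one sign on
all of $\Sigma$. Let $j$ be the largest integer of that parity for which
$\deg W\le k-1$. Then $j=k/(1+2\kappa)+O(1)$. We bound
\[
\mathcal I=\frac1{2\pi i}\oint_{|z|=2}W(z)\,\Lambda\{x(z)\}\,dz
\]
from above and from below.

\emph{Step 5: the upper bound.} Recall that
$\Lambda=\psi_{\nu-\tilde\nu}-\mathcal D$. By \eqref{cauchy}, the first term
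contributes $\int_IW(q)q(q-1)\,d(\nu-\tilde\nu)$. This is bounded, because
$|W|\le1$ on $I$.

In the second term we may replace $\mathcal D$ by its Taylor polynomial of
degree $k$. Indeed, $W$ times the remainder is analytic on $|z|\ge2$ and is
$O(z^{-2})$ at infinity, so its integral vanishes. On $|z|=2$ we have
$|x(z)|\le1$ and $|W|\le K_3^k$, where $K_3\ge1$ depends only on $I$. By
\eqref{coef}, this term is at most $2(k+1)K_3^k\varepsilon^{\xi/4}$. Since
$k\le\ell/L_0$, it tends to zero if we also take $L_0>4\xi^{-1}\log K_3$. Thus
$|\mathcal I|\le K$.

\emph{Step 6: the lower bound.} Deform the circle onto the contour formed by
the two circles of radius $r_0$, the ellipse $G=\kappa$, and both sides of the
two real segments that join them. This contour is fixed, and \eqref{lim} holds
uniformly on it.

On $\Sigma$, the function $\Omega$ is bounded away from zero, $W\Omega$ has one
sign, and $|W|\ge e^{j\Phi}/K$. The two sides of $\Sigma$ together contribute,
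in absolute value,
\[
\{1+o(1)\}\,\eta\int_\Sigma|W\Omega|\,dz
\ge\frac{\eta}{K}\int_\Sigma e^{j\Phi}\,dz
=\eta\exp[j\{\Phi^*-o(1)\}].
\]
On the rest of the contour, $|W|\le Ke^{j\Phi}\le Ke^{j\max(g',\kappa)}$ and
$|\Lambda|\le K\eta$, so its contribution is of smaller order. Hence
$|\mathcal I|\ge\eta\exp[j\{\Phi^*-o(1)\}]$.

Steps 5 and 6 give $\limsup k^{-1}\log\eta\le-\Phi^*/(1+2\kappa)$. Letting
$\kappa\downarrow0$ proves \eqref{goal}. \done

\end{document}
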